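# On the Consistency of Estimating Preferential Attachment Functions under Hidden Fitness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study preferential attachment trees in which every vertex has its own unobserved attachment function $F=(F_1,F_2,\dots)$, drawn independently from an unknown law. For every $K$ we construct an estimator of the law of $(F_1,\dots,F_K)$, up to a common scale, from one unlabelled snapshot. It is almost surely consistent if the $F_j$ are positive, the first $\max(K,4)$ of them have exponential moments, and the proportion of leaves stays bounded away from one. The last condition holds under the usual Malthusian assumption, and whenever $F_j\le Cj$. For $F_j=Wf(j)$, both $f$ and the law of the fitness $W$ are thus recovered up to scale, although the limiting degree distribution cannot separate them.

**MSC 2010 subject classifications:** Primary 62G20; secondary 60J80, 05C80.
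**Keywords and phrases:** Preferential Attachment Model, Fitness, Consistency, Identifiability, Branching Process.

## 1. Introduction

In the preferential attachment model of [2], a network grows one vertex at a time, and a newcomer joins a vertex of degree $k$ with probability proportional to $f(k)$. Gao, van der Vaart, Castro and van der Hofstad [10] proved that $f$ can be learned from the final tree alone. Let $N_k(n)$ and $N_{>k}(n)$ count the vertices of degree $k$ and of degree above $k$. Their main theorem states that, under a Malthusian condition, the empirical estimator (EE) $\hat r_k=N_{>k}(n)/N_k(n)$ converges almost surely to a constant multiple of $f(k)$.

That theorem assumes that all vertices of the same degree are equally attractive, and we remove this assumption. Give the vertices independent copies $F^{(1)},F^{(2)},\dots$ of a random sequence $F\in(0,\infty)^{\mathbb N_+}$. Start from a root, and define the degree of a vertex as one plus its number of children. If the first $n$ vertices have degrees $d_1,\dots,d_n$, then vertex $n+1$ becomes a child of vertex $i$ with probability
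$$\frac{F^{(i)}_{d_i}}{S_n},\qquad S_n=\sum_{l\le n}F^{(l)}_{d_l}.$$
This is the recursive tree with fitness studied in [11]. It contains multiplicative fitness $F_j=Wf(j)$ [4, 5] and additive fitness $F_j=f(j)+W$ [7]. A deterministic $F$ gives the model of [10], with the root convention of [16]. We observe only the shape of the tree at time $n$.

With fitness, a vertex may be rich because wealth attracts wealth, or because it was attractive from the start. This is the old problem of true and apparent contagion [8], which is classically approached through the times of the events [3]. Likewise, the joint estimation of $f$ and fitness in [14] uses the growth history. The snapshot methods of [10], [9] (parametric $f$) and [15] assume that there is no fitness. With fitness the EE can report preferential attachment where there is none (Section 4.2).

We show that one snapshot determines the law of $F$ up to scale, and that this law can be estimated consistently (Theorem 2). We assume exponential moments and that leaves do not make up almost the whole tree. No parametric form, product structure or monotonicity is imposed, and no Malthusian parameter need exist. The hypothesis of [10] is covered as the case of a point mass. We know of no earlier consistency result that separates an unknown $f$ from an unknown fitness law in one snapshot of this model. We prove no rate of convergence and make no claim of computational efficiency.

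The estimator fits the frequencies of fringe subtrees [1]. It combines the minimum distance method [17] with the device of choosing the smallest model class compatible with the data, as in [6]. The main new step is an identification argument: a vertex at the bottom of a long unbranched path tends to be very young, so the snapshot reveals the Taylor expansion of the growth process at age zero.

Section 2 describes the branching process behind the tree. Section 3 constructs the estimator and proves its consistency. Section 4 treats multiplicative fitness and the failure of the EE.

## 2. The tree as a branching process

Multiplying $F$ by a constant does not change the model. We assume $\mathbb EF_1<\infty$ and normalize so that $\mathbb EF_1=1$. We fix $K\ge4$; smaller $K$ are handled by taking marginals. We write $\pi$ for the law of $(F_1,\dots,F_K)$ and $\nu(g)=\int g\,d\nu$.

### 2.1. Rooted trees and fringe counts

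Let $\mathcal T$ be the set of finite unordered rooted trees in which every vertex has at most $K-1$ children. For $T\in\mathcal T$, let $|T|$ be its number of vertices. For $v\in T$, let $k(v)$ be the number of children of $v$, and $s_v$ the size of the subtree formed by $v$ and its descendants.

The *fringe count* $N_T(n)$ is the number of vertices whose subtree at time $n$ is isomorphic to $T$.

### 2.2. The continuous random tree model

We use the embedding of [16, 11]. Potential vertices are finite words $x$ over $\mathbb N_+$, and $xj$ is the $j$-th child of $x$. Each word carries independent *data*: a copy $F_x$ of $F$ and standard exponential variables $E_{x,1},E_{x,2},\dots$. The birth times are
$$\sigma_\emptyset=0,\qquad \sigma_{xj}=\sigma_x+\sum_{i\le j}E_{x,i}/F_{x,i}.$$
Let $\Upsilon(t)=\{x:\sigma_x\le t\}$. Let $x_1,x_2,\dots$ be the successive vertices to be born, at times $0=\tau_1<\tau_2<\cdots$. By lack of memory, $(\Upsilon(\tau_n))_n$ is the model of Section 1, and the variables $e_n=S_n(\tau_{n+1}-\tau_n)$ are independent standard exponentials. We allow $\lim\tau_n<\infty$.

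Let $\mathcal F_n$ be generated by $x_1,\dots,x_n$ and their data. Then $x_{n+1}$ and $\tau_{n+1}$ are $\mathcal F_n$-measurable. Given $\mathcal F_n$, the data of all other words are independent with their original law. The *age distribution* at time $n$ is
$$\nu_n=\frac1n\sum_{i\le n}\delta_{\tau_n-\tau_i}.$$

The Laplace transform of the reproduction function is
$$\rho(\lambda)=\sum_{k\ge1}\mathbb E\prod_{j\le k}\frac{F_j}{\lambda+F_j}.$$
The next result is Nerman's ratio theorem [12, Theorem 6.3] applied to degree counts; see also [16, 11]. We use it only to check a hypothesis and in Section 4.

**Proposition 1.** *If $1<\rho(\lambda)<\infty$ for some $\lambda>0$, then $\rho(\lambda^*)=1$ has a unique solution $\lambda^*$, and for every $k$, almost surely,*
$$\frac{N_{>k}(n)}n\to\mathbb E\prod_{j\le k}\frac{F_j}{\lambda^*+F_j}.$$

### 2.3. Probabilities of finite trees

Let $0\le k\le K-1$ and $b=a_0\ge a_1\ge\dots\ge a_k\ge a_{k+1}=0$, and put $u_j=a_{j-1}-a_j$. The density of the event that a vertex of age $b$ has exactly $k$ children, of ages $a_1,\dots,a_k$, is
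$$\varphi_k(b;a_1,\dots,a_k)=\mathbb E\Big[F_1\cdots F_k\exp\Big(-\sum_{j=1}^{k+1}F_ju_j\Big)\Big].\tag{1}$$
We extend $\varphi_k$ symmetrically in $a_1,\dots,a_k$. Its value at the origin is $c_k=\mathbb E[F_1\cdots F_k]$, so $c_0=c_1=1$.

For $T\in\mathcal T$, put $P_T(b)=\mathbb P(\Upsilon(b)\cong T)$. It is the integral of $\prod_v\varphi_{k(v)}$ over the ages of the non-root vertices, divided by the number $|\mathrm{Aut}\,T|$ of automorphisms of $T$. Rescaling the ages by $b$ gives
$$P_T(b)=D_T\,b^{|T|-1}\,\mathbb E_T\prod_{v\in T}\varphi_{k(v)}\big(ba_v;(ba_w)_{w\text{ child of }v}\big).\tag{2}$$
Here $1/D_T=|\mathrm{Aut}\,T|\prod_{v\ne\text{root}}s_v$. Under $\mathbb E_T$, the vector $(a_v)$ is uniform on the set where the root has age $1$ and $0\le a_w\le a_v$ for each child $w$ of $v$.

This uniform law is recursive. Suppose the subtrees of the children of the root have sizes $s_1,\dots,s_k$. Then these children have independent ages $A_{s_1},\dots,A_{s_k}$, where $A_s$ has density $sa^{s-1}$ on $[0,1]$. Given these ages, the subtrees carry independent rescaled copies of their own uniform laws.

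The function $P_T$ depends only on $\pi$. It remains a probability when zero rates are allowed, a zero rate meaning that no further child is born. If all moments of $\pi$ are finite, then (1) and (2) give Taylor expansions of every order at zero. We write $P_\ell$ for $P_T$ when $T$ is the path with $\ell$ edges, rooted at an end. Then $P_\ell$ is continuous and positive on $(0,\infty)$, and
$$P_\ell(b)=b^\ell/\ell!+O(b^{\ell+1})\qquad(b\downarrow0).\tag{3}$$

## 3. Consistency of the fringe estimator

### 3.1. Construction of the estimator

A vertex of age $a$ carries the subtree $T$ with probability $P_T(a)$. We therefore expect $N_T(n)/n$ to be close to $Q_{\pi,\nu_n}(T)$, where
$$Q_{\pi,\nu}(T)=\nu(P_T).$$
The ages are unobserved, and $\nu_n$ is not assumed to converge, so we treat it as a nuisance parameter.

For an integer $R\ge1$, let $\mathcal P_R$ be the set of laws on $[0,\infty)^K$ under which $\mathbb EF_1=1$ and $\mathbb Ee^{F_j/R}\le2$ for all $j\le K$. Let $\mathcal N_R$ be the set of probability measures on $[0,\infty)$ such that
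$$\nu\big((a+R,\infty)\big)\le\nu\big((a,a+R]\big)\qquad\text{for all }a\ge0.\tag{4}$$
Both sets increase with $R$. We say that a pair $(\pi',\nu')$ *fits* at time $n$ if
$$\big|N_T(n)/n-Q_{\pi',\nu'}(T)\big|\le n^{-1/3}\qquad\text{for all }T\in\mathcal T\text{ with }|T|\le\log n.$$
Take the smallest $R$ for which some pair in $\mathcal P_R\times\mathcal N_R$ fits, and let $(\hat\pi_n,\hat\nu_n)$ be such a pair. If there is none, choose $\hat\pi_n$ arbitrarily. We call $\hat\pi_n$ the *fringe estimator*. For each $n$ there are finitely many possible snapshots, so any rule for these choices is measurable.

**Theorem 2.** *Suppose that all $F_j$ are positive and finite, and that $\mathbb Ee^{cF_j}<\infty$ for some $c>0$ and all $j\le K$. Then almost surely, for every $\varepsilon>0$,*
$$\hat\pi_n\to\pi\quad\text{weakly and with all mixed moments}$$
*as $n\to\infty$ through the times at which $N_{>1}(n)\ge\varepsilon n$. The convergence holds almost surely along all $n$ under either of the following conditions:*

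* **(A)** $\mathbb E\sup_j(F_j-Cj)_+<\infty$ *for some constant $C$;*
* **(B)** $1<\rho(\lambda)<\infty$ *for some $\lambda>0$.*

For deterministic $F$, the moment assumption is automatic and (B) is the hypothesis of [10]. The condition $N_{>1}(n)\ge\varepsilon n$ can be checked on the snapshot. It excludes strongly superlinear cases such as $F_j=j^3$, where all but finitely many vertices stay leaves [13]. We do not claim that it is necessary.

The assumptions of Theorem 2 are in force for the rest of this section.

### 3.2. Ages and fringe counts

**Lemma 3.** *Almost surely there is a finite integer $R\ge1$ such that $\nu_n\in\mathcal N_R$ and $\tau_n\le R\lceil\log_2n\rceil$ for all $n$.*

*Proof.* A finite rooted tree has more leaves than vertices with two or more children. So at least $n/2$ vertices have degree $1$ or $2$. Choose $\delta>0$ with $\mathbb P(F_1\wedge F_2<\delta)<1/4$. By the strong law, eventually at most $n/4$ of the first $n$ vertices have $F_1\wedge F_2<\delta$, and then $S_n\ge\delta n/4$. Hence $S_n\ge c'n$ for all $n$, with a random $c'>0$, and
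$$\tau_{2i}-\tau_i\le\frac1{c'i}\sum_{j\le2i}e_j.$$
By the strong law, the right side is bounded in $i$ by a finite integer $R$. This gives the bound on $\tau_n$.

Suppose exactly $J\ge1$ vertices are older than $a+R$ at time $\tau_n$. Then $\tau_{2J}\le\tau_J+R<\tau_n-a$, so at least $2J$ vertices are older than $a$. This is (4). ∎

**Lemma 4.** *Almost surely, for all large $n$ and all $T\in\mathcal T$ with $|T|\le\log n$,*
$$\big|N_T(n)/n-Q_{\pi,\nu_n}(T)\big|\le3n^{-2/5}.$$

*Proof.* Let $\alpha_x$ be the time at which the subtree of $x$ becomes isomorphic to $T$, and $\beta_x$ the time at which it gains its next vertex. Both are infinite if the subtree is never isomorphic to $T$. Then
$$N_T(n)=\sum_{j\le n}\big(1_{\{\alpha_{x_j}\le\tau_n\}}-1_{\{\beta_{x_j}\le\tau_n\}}\big),\qquad P_T(a)=\mathbb P(\alpha_\emptyset\le a)-\mathbb P(\beta_\emptyset\le a).$$
We treat $\alpha$; the argument for $\beta$ is the same. If $|T|=1$, then $\alpha_x=\sigma_x$ and this term contributes no error.

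Otherwise $\alpha_\emptyset$ is $E_{\emptyset,1}/F_{\emptyset,1}$ plus a variable that does not depend on $E_{\emptyset,1}$. Hence $G(a)=\mathbb P(\alpha_\emptyset\le a)$ is Lipschitz on $\mathbb R$ with constant $\mathbb EF_1=1$. Put
$$M_i(t)=\sum_{j\le i}\mathbb P(\alpha_{x_j}\le t\mid\mathcal F_i)-\sum_{j\le i}G(t-\tau_j),$$
where the conditional probabilities are defined by integrating out the unrevealed data.

Since $\mathbb P(\alpha_{x_j}\le t\mid\mathcal F_{j-1})=G(t-\tau_j)$, the process $i\mapsto M_i(t)$ is a martingale for fixed $t$. The difference $\alpha_x-\sigma_x$ depends only on the data of $x$ and of its descendants within $|T|-1$ generations. So revealing $x_i$ affects at most $|T|$ terms, and the increments are bounded by $|T|\le\log n$. Azuma's inequality gives
$$\mathbb P\big(|M_n(t)|>n^{3/5}\big)\le2\exp\big(-n^{1/5}/(2\log^2n)\big).$$

There are at most $4^{\log n}\le n^2$ trees to consider. By a union bound and the Borel–Cantelli lemma, eventually $|M_n(t)|\le n^{3/5}$ for all of them and all $t\in\{0,1/n,2/n,\dots,n\}$. Both sums in $M_n(t)$ are nondecreasing in $t$, and the second is $n$-Lipschitz. Therefore $|M_n(t)|\le n^{3/5}+1$ on all of $[0,n]$.

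By Lemma 3 we may eventually take $t=\tau_n$. The events $\{\alpha_{x_j}\le\tau_n\}$ do not depend on the unrevealed data, so the first sum is then the actual count. Subtracting the estimate for $\beta$ finishes the proof. ∎

### 3.3. Identification

**Proposition 5.** *Let $\pi,\pi'\in\mathcal P_R$ and $\nu,\nu'\in\mathcal N_R$. Suppose that $\pi$ is concentrated on $(0,\infty)^K$ and that $\nu\ne\delta_0$. If $Q_{\pi,\nu}=Q_{\pi',\nu'}$ on $\mathcal T$, then $\pi=\pi'$.*

Primes will indicate quantities computed under $\pi'$. The first step removes $\nu$ and $\nu'$ from the problem.

**Lemma 6.** *Under the assumptions of Proposition 5, let $g=\sum_T\gamma_TP_T$ be a finite linear combination, and let $g'=\sum_T\gamma_TP'_T$ have the same coefficients. If $g(a)=O(a^j)$ as $a\downarrow0$ for an integer $j\ge1$, then $g'(a)=O(a^j)$.*

*Proof.* Put $z_\ell=\nu(P_\ell)=\nu'(P'_\ell)$. This is positive because $\nu\neq\delta_0$.

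*Step 1: long paths are superexponentially rare.* Write $\kappa(u,a)=\mathbb E[F_1e^{-F_1u-F_2a}]$, so that
$$P_\ell(a_0)=\int_{a_0>a_1>\dots>a_\ell>0}\varphi_0(a_\ell)\prod_{i=1}^\ell\kappa(a_{i-1}-a_i,a_i)\,da_1\cdots da_\ell.$$
Fix $A>0$ and let $\eta=\int_0^\infty\kappa(u,A)\,du=\mathbb Ee^{-F_2A}$. We have $\varphi_0\le1$ and $\kappa\le1$, and $\kappa$ is nonincreasing in $a$. So the region where exactly $s$ of $a_1,\dots,a_\ell$ exceed $A$ contributes at most $\eta^sA^{\ell-s}/(\ell-s)!$. Summing over $s$ gives $z_\ell\le\eta^\ell e^{A/\eta}$.

Since $F_2>0$ under $\pi$, we have $\eta\to0$ as $A\to\infty$. Thus $z_\ell^{1/\ell}\to0$, and
$$\liminf_{\ell\to\infty}z_{\ell+1}/z_\ell=0.\tag{5}$$

*Step 2: the age at the bottom of a path.* Let $hT$ be the tree whose root has a single child, carrying the subtree $T$. Then $P_{hT}(b)=\int_0^b\kappa(b-a,a)P_T(a)\,da$. Define finite measures by $\mu_0=\nu$ and
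$$\mu_{m+1}(da)=\Big[\int_{b>a}\kappa(b-a,a)\,\mu_m(db)\Big]da,$$
and define $\mu_m'$ in the same way from $(\pi',\nu')$. Then $\mu_m(P_T)=Q_{\pi,\nu}(h^mT)$. Consequently, for all $m$ and $i$,
$$\mu_m(g)=\mu'_m(g'),\qquad \mu_m(P_i)=\mu_m'(P_i')=z_{m+i}.\tag{6}$$

We claim that every $\mu_m$ satisfies (4). The measure $\mu_{m+1}$ arises from $\mu_m$ by three operations:

1. translate to the left by $E/F_1$, with $E$ standard exponential, and restrict to $(0,\infty)$;
2. multiply by the nonincreasing function $e^{-F_2a}$;
3. average over $E$ and $F$.

The first and third clearly preserve (4). So does the second, because the weight on $(a+R,\infty)$ is nowhere larger than on $(a,a+R]$. This proves the claim. It also applies to $\mu_m'$, where the event $F_1=0$ contributes nothing.

In particular $\mu_m((2R,\infty))\le\mu_m((R,2R])$. By (3) and positivity, $P_i(a)$ is at least a positive multiple of $(a\wedge1)^i$ on $[0,2R]$. Hence there are constants $B_i$, independent of $m$, such that
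$$\mu_m\big((a\wedge1)^i\big)\le B_iz_{m+i},\qquad \mu'_m\big((a\wedge1)^i\big)\le B_iz_{m+i}.\tag{7}$$

*Step 3: conclusion.* Suppose the lemma fails. Then $g'(a)=\gamma a^i/i!+O(a^{i+1})$ for some $i<j$ and $\gamma\ne0$. The functions $g$ and $g'-\gamma P_i'$ are bounded, and both are $O(a^{i+1})$ at zero. So both are bounded in absolute value by a multiple of $(a\wedge1)^{i+1}$. By (6) and (7),
$$|\gamma|\,z_{m+i}=\big|\mu_m(g)-\mu_m'(g'-\gamma P_i')\big|\le B\,z_{m+i+1}$$
for all $m$, with $B$ independent of $m$. This contradicts (5). ∎

*Proof of Proposition 5.* We regard $\varphi_k$ as a function of $(u_1,\dots,u_{k+1})$. We show by induction on $r\ge1$ that, for all $k\le K-1$, the Taylor expansions of $\varphi_k$ and $\varphi_k'$ agree in all degrees below $r$.

*The case $r=1$.* Let $T$ be the star with $k$ leaves. By (2) and (3), $P_T-c_kP_k=O(a^{k+1})$. Lemma 6 gives $P'_T-c_kP'_k=O(a^{k+1})$, which means that $c_k'=c_k$. These numbers are positive.

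*The induction step.* Assume the claim for $r$. Let $q_k$ be the homogeneous part of degree $r$ of $(\varphi_k'-\varphi_k)/c_k$, extended symmetrically in the ages of the children. We must prove that every $q_k$ vanishes. Define
$$V(T)=\mathbb E_T\sum_{v\in T}q_{k(v)}\big(a_v;(a_w)_{w\text{ child of }v}\big),\qquad C_T=D_T\prod_{v\in T}c_{k(v)}>0.$$
If $T$ has $\ell$ edges, then (2) gives $P_T(a)=C_Ta^\ell+O(a^{\ell+1})$ and
$$P_T'(a)-P_T(a)=C_TV(T)\,a^{\ell+r}+O(a^{\ell+r+1}).\tag{8}$$

We first show that $V(T)$ depends only on $|T|$. By (3), we can choose $\gamma_1,\dots,\gamma_r$ successively so that
$$g=P_T/C_T-\ell!\,P_\ell-\sum_{i=1}^r\gamma_iP_{\ell+i}=O(a^{\ell+r+1}).$$
By Lemma 6, $g'-g=O(a^{\ell+r+1})$ as well. By (8), the coefficient of $a^{\ell+r}$ in $g'-g$ is $V(T)$ minus the value of $V$ at the path with $\ell$ edges. Hence $V(T)=\psi(|T|)$ for some sequence $\psi$.

Now let the root of $T$ have $k\le K-1$ children, whose subtrees are paths with $s_1,\dots,s_k$ vertices. We use the recursive description of $\mathbb E_T$, the homogeneity of the $q_j$, and $\mathbb EA_s^r=s/(s+r)$. They give
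$$\psi\Big(1+\sum_is_i\Big)=\mathbb E\,q_k(1;A_{s_1},\dots,A_{s_k})+\sum_i\frac{s_i}{s_i+r}\,\psi(s_i).\tag{9}$$

Next we use the form of (1). For $k\le K-2$,
$$\frac{\partial\varphi_k}{\partial u_{k+1}}(u_1,\dots,u_{k+1})=-\varphi_{k+1}(u_1,\dots,u_{k+1},0),$$
and likewise for $\varphi_k'$. The terms of degree $r-1$ on the right agree for $\pi$ and $\pi'$. So $q_k$ does not involve $u_{k+1}$. As $K\ge4$, this applies to $k=0,1,2$, and yields constants $\gamma$ and $B$ with
$$q_0=0,\qquad q_1(b;a)=\gamma(b-a)^r,\qquad |q_2(b;a_1,a_2)|\le B\,(b-a_1\wedge a_2)^r.\tag{10}$$

Let $w(s)=s!\,r!/(s+r)!$. For $s\ge1$ we have $w(s)=\mathbb E(1-A_s)^r$ and $w(s)=w(s-1)\,s/(s+r)$. The cases $k=0$ and $k=1$ of (9) read
$$\psi(1)=0,\qquad \psi(s+1)=\gamma w(s)+\frac s{s+r}\psi(s).$$
By induction on $s$, $\psi(s)=\gamma(s-1)w(s-1)$. Insert this in (9) with $k=2$ and $s_1=s_2=s$. By (10),
$$|\gamma|\,\big|2s\,w(2s)-2(s-1)w(s)\big|\le2B\,w(s).$$
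Divide by $2s\,w(s)$ and let $s\to\infty$. Since $w(2s)/w(s)\to2^{-r}$, we obtain $|\gamma|(1-2^{-r})=0$. Thus $\gamma=0$ and $\psi\equiv0$.

For every $k\le K-1$, equation (9) now says that
$$\int_{[0,1]^k}q_k(1;a_1,\dots,a_k)\prod_ia_i^{s_i-1}\,da=0\qquad\text{for all }s_1,\dots,s_k\ge1.$$
The function $q_k(1;\cdot)$ is continuous, so it vanishes by the Weierstrass theorem. By homogeneity $q_k=0$. This completes the induction.

*Conclusion.* The Taylor coefficients of $\varphi_{K-1}$ give all mixed moments of the finite measure $y_1\cdots y_{K-1}\,\pi(dy)$, and similarly for $\pi'$. Both measures have exponential moments, so they are equal. Hence $\pi=\pi'$ on $\{y_1\cdots y_{K-1}>0\}$. This set has $\pi$-measure one, and $\pi'$ is a probability measure, so $\pi=\pi'$. ∎

### 3.4. Proof of Theorem 2

We first record compactness and continuity. The set $\mathcal P_R$ is weakly compact, by Fatou's lemma and uniform integrability, and all mixed moments are continuous on it. The set $\mathcal N_R$ is tight, since (4) gives $\nu((jR,\infty))\le2^{-j}$. It is also closed: (4) passes to a weak limit when $a$ and $a+R$ are not atoms of the limit, and then holds for all $a$ by right-continuity.

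By (1) and (2), $P_T(a)$ is jointly continuous in $(\pi,a)\in\mathcal P_R\times[0,\infty)$. It is bounded by one. Therefore $Q_{\pi,\nu}(T)$ is continuous on $\mathcal P_R\times\mathcal N_R$.

Fix an outcome for which Lemmas 3 and 4 hold. By the moment assumption and Lemma 3, there is an $R_0$ with $(\pi,\nu_n)\in\mathcal P_{R_0}\times\mathcal N_{R_0}$ for all $n$. By Lemma 4, this pair fits for all large $n$. So for all large $n$ the pair $(\hat\pi_n,\hat\nu_n)$ also fits and lies in $\mathcal P_{R_0}\times\mathcal N_{R_0}$.

Take any sequence $n\to\infty$ along which $N_{>1}(n)\ge\varepsilon n$. By compactness, it has a subsequence along which
$$\hat\pi_n\to\pi',\qquad\hat\nu_n\to\nu',\qquad\nu_n\to\nu.$$
Since both pairs fit, continuity gives $Q_{\pi',\nu'}=Q_{\pi,\nu}$ on $\mathcal T$. For the one-vertex tree we get $\nu(P_0)=\lim N_1(n)/n\le1-\varepsilon$, so $\nu\ne\delta_0$. Proposition 5 gives $\pi'=\pi$. Hence $\hat\pi_n\to\pi$ along the original sequence. The moments converge because $\hat\pi_n\in\mathcal P_{R_0}$.

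It remains to show that (A) and (B) each imply $\liminf N_{>1}(n)/n>0$ almost surely. Under (B) this follows from Proposition 1.

Under (A), the degrees sum to $2n-1$, so
$$S_n\le2Cn+\sum_{i\le n}\sup_j\big(F^{(i)}_j-Cj\big)_+=O(n)$$
by the strong law. Applying the strong law to the $e_i$, we find $\delta>0$ such that $\tau_n-\tau_{\lceil n/2\rceil}\ge\delta$ for all large $n$. Then at least half of the vertices have age at least $\delta$. Since $P_0(a)=\mathbb Ee^{-F_1a}$ is decreasing, Lemma 4 gives
$$N_{>1}(n)/n=\nu_n(1-P_0)+o(1)\ge\tfrac12\big(1-P_0(\delta)\big)+o(1).$$
This proves the theorem. ∎

*Remark.* The root need not be known. In the unrooted tree, count the components isomorphic to $T$ that can be cut off by deleting one edge, each rooted at its endpoint of that edge. For $n>2|T|$ this count differs from $N_T(n)$ by at most one, because at most one such component of size $|T|$ contains the root. The pair $(\pi,\nu_n)$ therefore still fits, and the proof is unchanged.

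## 4. Examples

### 4.1. Multiplicative fitness

**Corollary 7.** *Let $F_j=Wf(j)$, where $f>0$, $W>0$ and $\mathbb Ee^{cW}<\infty$ for some $c>0$. Assume one of the following:*

1. *$W$ is bounded and $f(j)\le Cj$;*
2. *$f(j)\le Cj^\beta$ for some $0\le\beta<1$;*
3. *condition (B) holds.*

*Then, almost surely, the first marginal of $\hat\pi_n$ converges weakly to the law of $W/\mathbb EW$, and*
$$\int y_k\,\hat\pi_n(dy)\to\frac{f(k)}{f(1)}\qquad\text{for all }k\le K.$$

*Proof.* After normalization, $F_1=W/\mathbb EW$ and $\mathbb EF_k=f(k)/f(1)$. So it suffices to check (A) or (B). Case 1 gives (A).

In case 2, fix an integer $p>1/(1-\beta)$. For $k\ge p$ and $x\geq 0$ we have $(1+x)^k\ge(kx/p)^p$, so
$$\prod_{j\le k}\frac{Wf(j)}{\lambda+Wf(j)}\le\Big(1+\frac{\lambda}{CWk^\beta}\Big)^{-k}\le\Big(\frac{pCW}{\lambda}\Big)^pk^{-p(1-\beta)}.$$
Thus $\rho(\lambda)<\infty$ for all $\lambda>0$. By monotone convergence, $\rho(\lambda)\to\infty$ as $\lambda\downarrow0$, which gives (B). ∎

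Case 1 includes the Bianconi–Barabási model with bounded fitness, even in its condensation phase [5], where there is no Malthusian parameter. Case 3 with $W\equiv1$ is the setting of [10]. Additive fitness $F_j=f(j)+W$ is covered by (A) when $0<f(j)\le Cj$ and $W\ge0$ has an exponential moment.

### 4.2. The limiting degree distribution is not enough

Let $f\equiv1$, and let $W$ be positive, bounded and non-constant with $\mathbb EW=1$. Degree then has no effect on attachment. Here $\rho(\lambda)=1/\lambda$. With $X=W/(1+W)$, Proposition 1 gives $N_{>k}(n)/n\to\mathbb EX^k$. Hence the EE satisfies
$$\hat r_k\to r_k=\frac{y_k}{1-y_k},\qquad y_k=\frac{\mathbb EX^k}{\mathbb EX^{k-1}}.$$
By the Cauchy–Schwarz inequality, $y_k$ is strictly increasing. So the EE converges to a strictly increasing attachment function, while the true one is constant.

Now consider the model without fitness whose attachment function is $k\mapsto r_k$. This function is bounded, so the corresponding $\rho$ is finite on $(0,\infty)$. Moreover
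$$\rho(1)=\sum_{k\ge1}y_1\cdots y_k=\sum_{k\ge1}\mathbb EX^k=\mathbb EW=1.$$
By Proposition 1, this model also has $N_{>k}(n)/n\to\mathbb EX^k$. The two models have the same limiting degree distribution. By Corollary 7, the fringe estimator is consistent in both, and so tells them apart.
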